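\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}
\title{On Sex, Linkage, and the Regret of Genes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textit{``One oarsman on his own cannot win the Oxford and Cambridge boat race.''}
\flushright ---Richard Dawkins, 1976
\end{quote}

\begin{abstract}
Meir and Parkes showed that allele frequencies under sexual reproduction obey a multiplicative weights update, for any selection strength $s$ and recombination rate $r$. Their update must be given the joint distribution of the population at every step, and their regret bound evaluates an allele only against the partners with which it is correlated. We remove both limitations, as far as this is possible.

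For two genes we give an algorithm that each gene runs alone, observing only the mixed strategy of the other, and that reproduces the allele frequencies exactly for all time. On a fixed landscape its total external regret is bounded, at any selection strength. For any number of genes under the standard crossover models, each gene follows the ordinary multiplicative weights update up to an error of $O(s^2/r)$ per generation. The average external regret has the same order, and this is optimal already for two genes in a changing environment, or three genes on a fixed landscape.

We also answer a question of Meir and Parkes. When $s\le r/25$, a population that starts from a product distribution stays within $4(s/r)e^{3st}$ of independent multiplicative weights after $t$ generations. The resulting time horizon has optimal order. No constant depends on the number of genes or alleles.
\end{abstract}

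\section{Introduction}

Natural selection multiplies the frequency of each type by its fitness, and some of the best known learning algorithms treat their actions in the same way. In an asexual population the analogy is an identity. With sex it is less clear who is learning, since recombination keeps taking genotypes apart.

Chastain, Livnat, Papadimitriou and Vazirani~\cite{CLPV} proposed that the learners are the genes. Each gene is a player, its alleles are its actions, and fitness is the common payoff. If the population is a product distribution, one generation is one step of the multiplicative weights update algorithm (MWUA).

Meir and Parkes~\cite{MP} pointed out that the population does not remain a product distribution, and proved a correspondence that needs no such assumption. Their argument has two parts. First, the frequency of an allele is multiplied in each generation by the relative fitness of its carriers. This is an MWUA step with payoffs conditioned on the player's own action. Second, the standard analysis of MWUA bounds the regret with respect to these conditional payoffs.

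Both parts leave something open. The conditional payoffs are read off the true population, so the correspondence does not describe a sequence of steps that the players could carry out themselves. Meir and Parkes stress this, and ask for an approximation by independent MWUA with an error that depends on $s/r$. Moreover, external regret asks what an action would have earned against the actual play of the others. The conditional payoff does not measure this. A good allele that keeps bad company has a low conditional payoff, and losing it causes no conditional regret.

\subsection{Our Contribution}

We first make the correspondence self-contained. For two genes, and for the $k$-gene model in which recombination shuffles all genes, the allele frequencies are exactly the strategies of players who independently run a variant of MWUA (Theorem~\ref{th:exact}). We deduce that on a fixed landscape the \emph{total} external regret against allele $i$ is at most
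\[
\ln\frac1{x_i^0}+\frac1r\ln\frac{1+s}{1-s}
\]
over any number of generations, where $x^0_i$ is its initial frequency (Theorem~\ref{th:noregret}). Selection need not be weak, and the benchmark is the usual one.

For two-parent recombination of many genes, we show that each gene follows ordinary MWUA with payoffs perturbed by $O(s^2/r)$ (Theorem~\ref{th:step}). The bound holds uniformly in time, for arbitrarily rare alleles, and after a transient from any initial state. It involves only the recombination between the gene and its nearest neighbor, so the other genes may be strongly correlated among themselves. With matching examples, this determines the worst-case regret per generation in the model of~\cite{MP} (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & two genes & $k\ge3$ genes\\ \hline
fixed landscape & $0$ & $\Theta(\min\{r,\ s^2/r\})$\\ \hline
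changing landscape & $\Theta(\min\{s,\ s^2/r\})$ & $\Theta(\min\{s,\ s^2/r\})$\\ \hline
\end{tabular}
\caption{\label{tab}Worst-case long-run external regret per generation under uniform crossover, for $0<s,r\le\frac12$. The implied constants are absolute.}
\end{table}

Finally, we prove the approximation that Meir and Parkes asked for (Theorem~\ref{th:traj}). It lasts for order $s^{-1}\ln(r/s)$ generations, and we show that in general it lasts no longer (Proposition~\ref{pr:horizon}).

\subsection{Related Work}

The closest work is~\cite{MP}, whose models we use. Mehta, Panageas and Piliouras~\cite{MPP} prove convergence for the dynamics on product distributions. Edhan et al.~\cite{EHS,EHN} develop the learning interpretation for finite populations, potential games and varying environments. Arigapudi et al.~\cite{AEHH} study the shuffle model as a form of social learning. We know of no earlier bound on external regret, in the sense of Eq.~\eqref{eq:reg} below, for correlated populations. Such bounds cannot in general be derived from convergence. Weissman~\cite{W} recently found cycles and chaos under constant haploid selection with three or more genes, in continuous time.

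Nagylaki~\cite{N} and Nagylaki, Hofbauer and Brunovsk\'y~\cite{NHB} showed that weak selection keeps a population close to a product distribution, and compared its dynamics with the product dynamics. They fix the genetic system and let $s\to0$. Our estimates are explicit in $s/r$ and uniform over systems.

Several of our tools have familiar sources. Following an allele through changing genetic backgrounds is standard in population genetics~\cite{B,AB}, as is the idea that linked selection interferes with an allele more when recombination is rarer~\cite{HR,B}. Theorem~\ref{th:exact} is an elementary Feynman--Kac formula of this kind, and its recursion resembles the fixed-share update of Herbster and Warmuth~\cite{HW}. Lemma~\ref{lem:rec} is in the spirit of the maximal correlation bound of Dembo, Kagan and Shepp~\cite{DKS}. The description of recombination by random partitions follows~\cite{BBS}.

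\section{Definitions}

\subsection{Population dynamics}

A haploid has $k\ge2$ genes, each with finitely many alleles. A \emph{genotype} $z=(z_1,\dots,z_k)$ lists one allele per gene. Its fitness in generation $t$ is $w^t(z)\in[1-s,1+s]$, where $0<s<1$. We put $\kappa=(1+s)/(1-s)$. The sequence $(w^t)$ is arbitrary, and may depend on the past and present population. The landscape is \emph{fixed} if $w^t$ does not depend on $t$.

The population is a distribution $P^t$ on genotypes, with mean fitness $\ol w^t=\E_{P^t}w^t$. Allele $i$ of gene $j$ has frequency $x^t_{ji}$, written $x^t_i$ when $j$ is understood. We discard alleles of initial frequency zero. The product of the marginals of $P^t$ is $\mu^t$.

\paragraph{Update step}
\emph{Selection} maps $P$ to $S_tP=w^tP/\E_Pw^t$. A \emph{recombination scheme} is a random partition $\Pi$ of the genes. The offspring copies each block from an independent parent, so recombination maps $P$ to $RP=\E\bigotimes_{B\in\Pi}P_B$, where $P_B$ is the marginal on $B$. This preserves allele frequencies. The \emph{SR dynamics} is $P^{t+1}=RS_tP^t$. The opposite order, RS, is treated in Section~\ref{sec:RS}.

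Let $r_j$ be the minimum, over $l\ne j$, of the probability that $\Pi$ separates $j$ from $l$. We call three schemes \emph{standard}.
\begin{itemize}
\item \emph{Shuffle} at rate $r\in(0,1]$. With probability $r$ all genes are separated, and otherwise none are. For $k=2$ every scheme with recombination is a shuffle. This is also the $k$-gene RS model of~\cite{MP}.
\item \emph{Uniform crossover} at rate $r\in(0,\frac12]$. With probability $2r$ each gene picks one of two parents by a fair coin, and otherwise no genes are separated. This is the $k$-gene SR model of~\cite{MP}.
\item \emph{Linear chromosome}. There are two parents, and the source switches between genes $l$ and $l+1$ with probability $c_l\in(0,\frac12]$, independently for each $l$.
\end{itemize}
In the first two $r_j=r$. In the third, $r_j$ is the smallest $c_l$ adjacent to $j$.

\paragraph{Uncertainty of inheritance}
Let $\Pi^-$ be $\Pi$ with gene $j$ deleted. For a block $B$ of $\Pi^-$, let $\lambda_B$ be the conditional probability, given $\Pi^-$, that $j$ is inherited together with $B$. Define
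\[
\rho_j=1-\E\sum_{B\in\Pi^-}\lambda_B^2,\qquad \rho=\min_j\rho_j .
\]
Thus $\rho_j$ measures how hard it is to tell where gene $j$ came from, given how the other genes were inherited. For the standard schemes $r_j\le\rho_j\le2r_j$, whatever the value of $k$ (Lemma~\ref{lem:rho}).

\subsection{Identical interest games}

In round $t$ every gene receives the payoff $w^t(z)$. Fix gene $j$ and write $z=(i,b)$, where the \emph{background} $b$ lists the other genes. Let $Y^t$ be the law of $b$ under $P^t$, and $Q^t_i$ its law given allele $i$. The action $i$ can be valued in three ways:
\[
\ul g^t_i=\E_{Q^t_i}w^t(i,b),\qquad
\ol g^t_i=\E_{Y^t}w^t(i,b),\qquad
\hat g^t_i=\E_{\mu^t}w^t(i,b).
\]
The first is the conditional payoff. The second is the ordinary payoff for deviating to $i$. The third treats the other genes as independent, as in~\cite{CLPV}, and is called $\ol g$ in the appendix of~\cite{MP}. For two genes $\ol g=\hat g$.

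The SR correspondence of Meir and Parkes is the identity
\begin{equation}\label{eq:MP}
x^{t+1}_i=x^t_i\,\ul g^t_i/\ol w^t .
\end{equation}
It holds for every scheme, since $R$ preserves allele frequencies. We measure \emph{external regret} in terms of growth rates:
\begin{equation}\label{eq:reg}
\Reg^T_i=\sum_{t<T}\bigl(\ln\ol g^t_i-\ln\ol w^t\bigr).
\end{equation}
The same sum with $\hat g$ in place of $\ol g$ is $\widehat{\Reg}{}^T_i$. The \emph{regret rate} is $\limsup_T\Reg^T_i/T$. For $s\le\frac12$, the inequalities $u-u^2\le\ln(1+u)\le u$ give
\begin{equation}\label{eq:arith}
\sum_{t<T}(\ol g^t_i-\ol w^t)\le\Reg^T_i+s^2T ,
\end{equation}
so our bounds also control regret in the additive form used in~\cite{MP}.

\subsection{Multiplicative updates algorithms}

\paragraph{Polynomial Weights}
Under the parameter-free Polynomial Weights (PW) algorithm, players mix independently. Each multiplies the probability of an action by its expected payoff against the current strategies of the others, and normalizes.

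\paragraph{Sticky Polynomial Weights}
In \emph{sticky PW} with rate $r$, a player tests action $i$ against a random profile $Z_t$ of the other players. The profile $Z_0$ is drawn from a given prior. At each time $t\ge1$, with probability $r$ it is redrawn from the product of the others' current strategies, and otherwise $Z_t=Z_{t-1}$. The strategy in round $T$ is
\[
x^T_i\ \propto\ x^0_i\ \E\prod_{t<T}w^t(i,Z_t).
\]
The algorithm is deterministic, and the expectation can be maintained by the recursion~\eqref{eq:forward} below. It uses only the player's own payoffs and the others' past mixed strategies. If $r=1$ and the prior is the product of the others' initial strategies, it is PW.

\section{Analysis of the SR dynamics}

We begin with the exact correspondence, which covers every two-gene model.

\begin{theorem}\label{th:exact}
Consider a shuffle at rate $r$, with any $k$, any landscapes and any $P^0$. Let every gene run sticky PW with rate $r$, starting from its marginal in $P^0$ and with prior $Q^0_i$ for action $i$. Then in every round the strategies equal the allele frequencies under the SR dynamics. Moreover,
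\begin{equation}\label{eq:FK}
x^T_i\prod_{t<T}\ol w^t=x^0_i\ \E\prod_{t<T}w^t(i,Z_t).
\end{equation}
\end{theorem}
\begin{proof}
Under a shuffle, $P^{t+1}=(1-r)S_tP^t+r\mu^{t+1}$. Put $\omega^t(b)=P^t(i,b)\prod_{u<t}\ol w^u$, and let $\mu^t_{-j}$ be the product of the other genes' marginals. Then $\omega^0=x^0_iQ^0_i$ and
\begin{equation}\label{eq:forward}
\omega^{t+1}(b)=(1-r)\,\omega^t(b)w^t(i,b)+r\,\mu^{t+1}_{-j}(b)\sum_{b'}\omega^t(b')w^t(i,b').
\end{equation}
If $Z_t$ is redrawn from $\mu^t_{-j}$, then $x^0_i\,\E\bigl[\mathbf 1\{Z_t=b\}\prod_{u<t}w^u(i,Z_u)\bigr]$ has the same initial value and satisfies the same recursion. Summing over $b$ gives~\eqref{eq:FK}. Its right side involves only the frequencies before time $T$, so the first claim follows by induction on $T$.
\end{proof}

The joint distribution is consulted only at time $0$, and if $P^0$ is a product distribution then the marginals suffice. The weights $\omega^t$ also determine the whole of $P^t$.

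We now turn to arbitrary schemes and to the ordinary payoffs. Write~\eqref{eq:MP} as
\[
x^{t+1}_i=x^t_i\,(\ol g^t_i+e^t_i)/\ol w^t,\qquad e^t_i=\ul g^t_i-\ol g^t_i .
\]
The trivial bound is $|e^t_i|\le2s$, which is as large as the payoff differences themselves.

\begin{theorem}\label{th:step}
Consider any scheme, any landscapes, any $P^0$, and any allele $i$ of gene $j$.
\begin{enumerate}
\item[(a)] If $s\le\rho_j/25$, then for all $t$,
$\displaystyle\ |e^t_i|\le\frac{8s^2}{\rho_j}+\frac{s\,e^{-\rho_jt/4}}{\sqrt{x^0_i}}$.
The last term can be dropped if gene $j$ is initially independent of its background.
\item[(b)] If $s\le\frac12$ and $r_j>0$, then for all $t$,
$\displaystyle\ |e^t_i|\le\frac{4s^2(1+\ln k)}{r_j}+2sk\,e^{-r_jt}$.
\end{enumerate}
\end{theorem}

Part (a) rests on a symmetry of sexual reproduction. Even if the background identifies both parents perfectly, it need not reveal which of them supplied gene $j$. Recombination therefore reduces what the background says about that gene, however correlated the background is. Part (b) covers schemes with $\rho_j$ much smaller than $r_j$.

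\begin{theorem}\label{th:traj}
Let $P^0$ be a product distribution and $s\le\rho/25$. Let $\hat P^t$ be the joint strategy when all genes run PW from the marginals of $P^0$, on the same sequence of landscapes. Then for all $t$,
\[
\|P^t-\hat P^t\|_{\TV}\le\frac{4s}{\rho}\,e^{3st}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{apx:multi}. For the standard schemes one may replace $\rho_j$ by $r_j$, and $\rho$ by $\min_jr_j$, in hypotheses and conclusions.

\section{Analysis of the RS dynamics}\label{sec:RS}

The RS dynamics is $N^{t+1}=S_tRN^t$. Selection acts on $P^t=RN^t$, so we evaluate payoffs and regret in $P^t$. In particular $\ol w^t$ is still the growth factor of the population.

\begin{proposition}\label{pr:RS}
With this convention, Theorems~\ref{th:exact} and~\ref{th:step} and the results of Section~\ref{sec:regret} hold for the RS dynamics. Theorem~\ref{th:traj} holds for $N^t$, with $6$ in place of $4$.
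\end{proposition}
\begin{proof}
We have $P^{t+1}=RS_tP^t$, and $P^t$ has the same marginals as $N^t$. So every statement about all SR trajectories transfers. Our examples start from product distributions or stationary states. These lie in the image of $R$, so the examples transfer too. The last claim is verified at the end of the proof of Theorem~\ref{th:traj}.
\end{proof}

\section{Regret and Equilibrium}\label{sec:regret}

\subsection{Diminishing regret}

Sticky PW evaluates an action against outdated strategies of the others. If the landscape is fixed, this delay changes the cumulative payoff only by a boundary term. Put $\Delta_t=\max_b|\ln w^{t+1}(i,b)-\ln w^t(i,b)|$.

\begin{theorem}\label{th:noregret}
Consider a shuffle at rate $r>0$, with any $k$, any $s<1$ and any $P^0$. For every allele $i$ and every $T\ge1$,
\[
\widehat{\Reg}{}^T_i\le\ln\frac{x^T_i}{x^0_i}+\frac1r\Bigl(\ln\kappa+\sum_{t<T-1}\Delta_t\Bigr).
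\]
In particular, for two genes on a fixed landscape, $\Reg^T_i\le\ln(1/x^0_i)+r^{-1}\ln\kappa$.
\end{theorem}
\begin{proof}
Let $a=1-r$. The redrawing times cut $\{0,\dots,T-1\}$ into runs. Let $\sigma(t)$ be the first time of the run that contains $t$. Given these times, the profiles used in different runs are independent. If a run starts at $u$, then $w^u(i,Z_u)$ has mean $\gamma_u$, where $\gamma_0=\ul g^0_i$ and $\gamma_u=\hat g^u_i$ for $u\ge1$.

Within this run we have $w^t(i,\cdot)\ge w^u(i,\cdot)\exp(-\sum_{u\le v<t}\Delta_v)$. If the run has length $\ell$, then $\E\,w^u(i,Z_u)^\ell\ge\gamma_u^\ell$ by Jensen's inequality. Hence
\[
\E\Bigl[\prod_{t<T}w^t(i,Z_t)\ \Big|\ \sigma\Bigr]\ge\prod_{t<T}\gamma_{\sigma(t)}\exp\Bigl(-\sum_{\sigma(t)\le v<t}\Delta_v\Bigr).
\]
Now average over $\sigma$ and apply Jensen's inequality to the logarithm. Since $\Pr(\sigma(t)\le v)=a^{t-v}$ for $v<t$,
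\[
\ln\E\prod_{t<T}w^t(i,Z_t)\ge\sum_{u<T}n_u\ln\gamma_u-\frac ar\sum_{v<T-1}\Delta_v,
\qquad n_u=\sum_{t<T}\Pr(\sigma(t)=u).
\]
For $u\ge1$ we have $n_u=\sum_{t=u}^{T-1}ra^{t-u}=1-a^{T-u}$. Also $\sum_un_u=T$. Therefore
\[
\sum_{u<T}\ln\hat g^u_i-\sum_{u<T}n_u\ln\gamma_u
=\ln\frac{\hat g^0_i}{\gamma_0}+\sum_{u=1}^{T-1}a^{T-u}\ln\frac{\hat g^u_i}{\gamma_0}\le\frac{\ln\kappa}{r}.
\]
Combining these two estimates with~\eqref{eq:FK} proves the theorem.
\end{proof}

For two genes and $s\le\frac12$, Eq.~\eqref{eq:arith} now gives the regret bound of~\cite[Corollary~3]{MP} for ordinary payoffs, at an extra cost of $(\ln\kappa)/(rT)$ per generation. For other schemes we have the following.

\begin{corollary}\label{co:regret}
Consider any scheme, any landscapes and any $P^0$. If $s\le\rho_j/25$, then
\[
\Reg^T_i\le2\ln\frac1{x^0_i}+1+\frac{9s^2}{\rho_j}\,T .
\]
For all $s\le\frac12$ the regret rate is $O(\min\{s,\ s^2/\rho_j,\ s^2\ln k/r_j\})$. Under uniform crossover on a fixed landscape it is also $O(r)$.
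\end{corollary}
\begin{proof}
Let $L=\ln(1/x^0_i)$. By~\eqref{eq:MP}, $\sum_{t<T}\ln(\ul g^t_i/\ol w^t)\le L$, so
\[
\Reg^T_i\le L+\frac1{1-s}\sum_{t<T}|e^t_i|.
\]
Suppose $s\le\rho_j/25$. Use $|e^t_i|\le2s$ for $t<2L/\rho_j$, and Theorem~\ref{th:step}(a) afterwards. Then
\[
\sum_{t<T}|e^t_i|\le\frac{8s^2T}{\rho_j}+2s\Bigl(\frac{2L}{\rho_j}+1\Bigr)+s\Bigl(1+\frac4{\rho_j}\Bigr)\le\frac{8s^2T}{\rho_j}+\frac{4L+7}{25},
\]
which gives the first claim. The rate is always at most $\ln\kappa=O(s)$, and this is $O(s^2/\rho_j)$ if $s>\rho_j/25$. The bound involving $r_j$ follows from Theorem~\ref{th:step}(b).

For the last claim we may assume $r\le\frac14$. Let $z^*$ be a fittest genotype. It has positive frequency after $k$ generations, and $P^{t+1}(z^*)\ge(1-2r)P^t(z^*)w(z^*)/\ol w^t$. Frequencies are at most $1$ and $\ol g^t_i\le w(z^*)$, so the rate is at most $-\ln(1-2r)\le4r$.
\end{proof}

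On a fixed landscape with $s\le\frac12$, it follows from~\eqref{eq:arith} that every limit point of $\frac1T\sum_{t<T}P^t$ is an $O(s^2/\rho)$-approximate coarse correlated equilibrium. That is, no gene gains more than this amount by committing to a single allele.

\subsection{Regret that does not diminish}

The following examples, constructed in Appendix~\ref{apx:ex}, complete Table~\ref{tab}. In all of them $\ul g^t_i=\ol w^t$ for every $t$, so the conditional regret against allele $i$ is exactly zero.

\begin{proposition}\label{pr:lower}
Let $0<s\le\frac12$.
\begin{enumerate}
\item[(a)] For every scheme with $0<r_j\le\frac12$, there are a product initial state and a periodic sequence of landscapes for which gene $j$ has regret rate $\Omega(\min\{s,s^2/r_j\})$. Only two genes need to have more than one allele.
\item[(b)] For three genes under uniform crossover at rate $r$, there are a fixed landscape and a stationary state with regret rate $\Omega(\min\{r,s^2/r\})$. The same holds for $\widehat{\Reg}$.
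\end{enumerate}
\end{proposition}

So for $s\le r_j\le\frac12$, the error $s^2/\rho_j$ in Theorem~\ref{th:step} has the right order under every standard scheme. Theorem~\ref{th:noregret} does not extend to two-parent recombination of three genes, with either benchmark.

\section{Discussion}

\paragraph{For how long does evolution follow MWUA?}
Theorem~\ref{th:traj} keeps the two processes close for order $s^{-1}\ln(r/s)$ generations. This cannot be improved, and a better choice of the initial state of PW does not give an approximation for all time.

\begin{proposition}\label{pr:horizon}
Consider two genes with $0<r\le\frac12$. The following occur on fixed landscapes, from product initial states.
\begin{enumerate}
\item[(a)] For every $s\le r/25$, an allele frequency differs from its value under PW by more than $\frac14$ at some time $t=O(s^{-1}\ln(r/s))$.
\item[(b)] For every $s\in(0,1)$, no PW trajectory stays within $\frac1{10}$ of all allele frequencies forever. This holds for any initial strategies and any nondecreasing change of time.
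\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{apx:ex}.

\paragraph{What does evolution guarantee?}
Meir and Parkes cautioned that diminishing regret adds nothing once the population has converged to a Nash equilibrium, which may be a poor local maximum. That caution applies here too. Our bounds, however, hold at every finite time, without convergence, and in changing environments. They also show what recombination contributes. The conditional regret bound holds even without sex, whereas in a changing environment the external regret rate can be of order $s$ when $r\le s$, and falls to order $s^2/r$ when $r$ is larger.

\paragraph{Conclusions}
Two genes under sexual reproduction run an uncoupled multiplicative weights algorithm exactly, and on a fixed landscape they have bounded regret. With more genes or a changing environment, the ordinary algorithm and its regret guarantee survive up to a term of order $s^2/r$, which cannot be removed. For nonstandard schemes our upper and lower bounds can differ by a factor of $\ln k$, and we do not know which is correct. We also do not claim that the stationary states in Proposition~\ref{pr:lower}(b) are stable, so the regret from typical initial states may be smaller.

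\appendix
\section{Proofs for Multiple Genes}\label{apx:multi}

\subsection{One generation}

\begin{lemma}\label{lem:rho}
Every scheme has $\rho_j\le2r_j$. The standard schemes have $\rho_j\ge r_j$.
\end{lemma}
\begin{proof}
If $B$ is the block of a gene $l\ne j$, then $\E\lambda_B$ is the probability that $j$ and $l$ stay together. Hence $1-\rho_j\ge(1-r_j)^2$.

For the lower bound, conditioning on more information than $\Pi^-$ can only increase $\E\sum\lambda_B^2$, by Jensen's inequality. For a shuffle, reveal whether it occurs. If it does, the sum is $0$. For uniform crossover, reveal whether it occurs and the coins of the other genes. If it does, the sum is at most $\frac12$. In both cases $\rho_j\ge r$.

For a linear chromosome, label the parents at random and reveal the source of every other gene. Let $\lambda$ be the conditional probability that $j$ comes from the first parent. The sum is at most $\lambda^2+(1-\lambda)^2\le1-\min\{\lambda,1-\lambda\}$. For an interior gene with adjacent switching probabilities $c,c'$, distinguish whether its two neighbors have the same source. This gives
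\[
\E\min\{\lambda,1-\lambda\}=cc'+\min\{c(1-c'),c'(1-c)\}=\min\{c,c'\}.
\]
For an end gene the expectation is the single adjacent probability.
\end{proof}

Fix allele $i$ of gene $j$, and a set $J$ of genes not containing $j$. For a population $P$, let $x=P(z_j=i)$ and
\[
F(z_J)=P(z_j=i\mid z_J),\qquad v(P)=\Var_PF .
\]

\begin{lemma}\label{lem:rec}
For every $P$, we have $v(RP)\le(1-\rho_j)\,v(P)$.
\end{lemma}
\begin{proof}
Generate the offspring as follows. Draw $\Pi^-$, and an independent parent $Z^B\sim P$ for each of its blocks. Copy gene $j$ from $Z^B$ with probability $\lambda_B$, and from a further independent parent with the remaining probability.

Let $\mathcal G$ be the information consisting of $\Pi^-$ and all the restrictions $Z^B_J$. The conditional probability, given $\mathcal G$, that the offspring carries $i$ is
\[
x+\sum_B\lambda_B\bigl(F(Z^B_J)-x\bigr).
\]
Given $\Pi^-$, the summands are independent and centered. So this variable has variance $(1-\rho_j)v(P)$. The offspring's genes in $J$ are determined by $\mathcal G$, and conditioning on them alone can only reduce the variance.
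\end{proof}

Given a landscape $w$ with selection map $S$, let $h=\E_P[w\mid z_J]$ and $h_i=\E_P[w\mid z_j=i,z_J]$, with $h_i=h$ where $F=0$. Put $\delta^2=\E_P[(h_i-h)^2\mid z_j=i]$.

\begin{lemma}\label{lem:sel}
We have $\sqrt{v(SP)}\le\kappa^{3/2}\bigl(\sqrt{v(P)}+x\delta\bigr)$, and $SP(z_j=i)\ge x/\kappa$.
\end{lemma}
\begin{proof}
Selection changes $F$ to $\tilde F=Fh_i/h$, so $\tilde F-x=(F-x)+F(h_i-h)/h$. Use the inequalities $F\le|F-x|+\sqrt{Fx}$, $\ |h_i-h|/h\le\kappa-1$ and $1/h\le\kappa$. They give
\[
|\tilde F-x|\le\kappa|F-x|+\kappa\sqrt{Fx}\,|h_i-h| .
\]
Since $\E_P[F(h_i-h)^2]=x\delta^2$, the right side has $L^2(P)$ norm at most $\kappa(\sqrt{v(P)}+x\delta)$. Finally, $v(SP)\le\E_{SP}(\tilde F-x)^2$ and $P/\kappa\le SP\le\kappa P$.
\end{proof}

If $s\le\rho_j/25$, then $\kappa\le e^{2.01s}$, and so
\begin{equation}\label{eq:contract}
\kappa^{5/2}\sqrt{1-\rho_j}\le e^{-\rho_j/4}.
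\end{equation}
We will also use $\sum_{u\ge1}e^{-\rho_ju/4}\le4/\rho_j$.

\subsection{Proof of Theorem~\ref{th:step}}

(a) Let $J$ consist of all genes other than $j$, and put $\chi_t=\sqrt{v(P^t)}/x^t_i$. Since $\delta\le2s$, Lemmas~\ref{lem:rec} and~\ref{lem:sel} and Eq.~\eqref{eq:contract} give $\chi_{t+1}\le e^{-\rho_j/4}(\chi_t+2s)$. Hence
\[
\chi_t\le e^{-\rho_jt/4}\chi_0+8s/\rho_j .
\]
As $F$ lies in $[0,1]$ and has mean $x$, we have $\chi_0^2\le1/x^0_i$. Under initial independence $\chi_0=0$. The density of $Q^t_i$ with respect to $Y^t$ is $F/x^t_i$. Therefore $e^t_i=\Cov_{Y^t}(F/x^t_i,\,w^t(i,\cdot))$, and $|e^t_i|\le s\chi_t$ by Cauchy--Schwarz.

(b) Let $K_t$ be the Markov kernel on backgrounds that draws $\Pi$, keeps the genes in the block of $j$, and copies every other block from an independent parent with law $S_tP^t$. Then $Q^{t+1}_i=\tilde Q^t_iK_t$ and $Y^{t+1}=\tilde Y^tK_t$, where a tilde denotes the law after selection. Selection moves each of these laws by at most $s/(2-2s)\le s$ in total variation.

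Run $u$ consecutive kernels from two backgrounds, with the same partitions and parents. The results agree unless some gene stays with $j$ throughout. So these kernels contract total variation by a factor $\beta_u=\min\{1,ke^{-r_ju}\}$. Telescoping,
\[
\|Q^t_i-Y^t\|_{\TV}\le\beta_t+2s\sum_{u\ge1}\beta_u\le ke^{-r_jt}+\frac{2s(1+\ln k)}{r_j}.
\]
The claim follows from $|e^t_i|\le2s\|Q^t_i-Y^t\|_{\TV}$. \qed

\subsection{Proof of Theorem~\ref{th:traj}}

Unmarked norms are Euclidean. We use $\|P-P'\|_{\TV}\le\|\sqrt P-\sqrt{P'}\|$ and $\|\sqrt P-\sqrt{P'}\|^2\le\mathrm{KL}(P\|P')$.

\paragraph{Step 1: correlations stay small}
For gene $j$ take $J=\{1,\dots,j-1\}$, and write $F_{ji},v_{ji},\delta_{ji}$ for the quantities above. Put
\[
\Lambda_j^2=\sum_iv_{ji}/x_{ji},\qquad\Lambda^2=\sum_j\Lambda_j^2 .
\]
The sum $\sum_ix_{ji}\delta_{ji}^2$ is the second moment of the martingale increment $\E[w\mid z_{\le j}]-\E[w\mid z_{<j}]$. Hence $\sum_{j,i}x_{ji}\delta_{ji}^2=\Var_Pw\le s^2$. The two lemmas and Minkowski's inequality give
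\begin{equation}\label{eq:Lambda}
\Lambda(SP)\le\kappa^2(\Lambda(P)+s),\qquad\Lambda(RP)\le\sqrt{1-\rho}\,\Lambda(P).
\end{equation}
Since $\Lambda(P^0)=0$, Eq.~\eqref{eq:contract} yields $\Lambda(P^t)\le4s/\rho$ for all $t$.

Let $\mu$ be the product of the marginals of $P$. By the chain rule, $\mathrm{KL}(P\|\mu)$ is the sum over $j$ of the mutual information between $z_j$ and $z_{<j}$. Each term is at most the corresponding $\chi^2$-divergence, which is $\Lambda_j^2$. Thus
\begin{equation}\label{eq:hell}
\|\sqrt P-\sqrt\mu\|\le\Lambda(P).
\end{equation}

\paragraph{Step 2: correlations barely affect the response to selection}
Fix $t$ and omit it. Put $q_{ji}=\sqrt{x_{ji}}$, and define the vector $c(P)$ by $c(P)_{ji}=\Cov_P(\mathbf 1\{z_j=i\},w)/q_{ji}$. For a unit vector $\eta=(\eta_{ji})$,
\[
\langle\eta,c(P)\rangle=\E_P[\phi\,(w-1)],\qquad
\phi=\sum_j\phi_j,\qquad
\phi_j=\sum_i\eta_{ji}\frac{\mathbf 1\{z_j=i\}-x_{ji}}{q_{ji}} .
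\]
The same $\phi$ serves for $\mu$. Each $\phi_j$ is centered with $\E\phi_j^2\le\|\eta_j\|^2$, so $\|\phi\|_{L^2(\mu)}\le1$.

Under $P$ we have $\E[\phi_j\mid z_{<j}]=\sum_i\eta_{ji}(F_{ji}-x_{ji})/q_{ji}$, whose $L^2$ norm is at most $\|\eta_j\|\Lambda_j$ by Cauchy--Schwarz. Let $M$ be the largest $L^2(P)$ norm of a partial sum $\phi_1+\dots+\phi_l$. Expanding its square gives
\[
M^2\le1+2M\sum_j\|\eta_j\|\Lambda_j\le1+2M\Lambda .
\]
As $\Lambda\le\frac4{25}$, we get $M\le2$. Now write $P-\mu=(\sqrt P-\sqrt\mu)(\sqrt P+\sqrt\mu)$, and use Cauchy--Schwarz and~\eqref{eq:hell}:
\begin{equation}\label{eq:c1}
\|c(P)-c(\mu)\|\le3s\Lambda .
\end{equation}

\paragraph{Step 3: the response is Lipschitz on product distributions}
Let $\hat q$ be the vector of square roots of the marginals of $\hat P$, and put $d=\|q-\hat q\|$. Each $q_j$ is a unit vector, and $\sqrt\mu$ is the tensor $\Xi=q_1\otimes\dots\otimes q_k$. Hence
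\[
\|\sqrt\mu-\sqrt{\hat P}\|^2=2-2\prod_j\langle q_j,\hat q_j\rangle\le\sum_j\bigl(2-2\langle q_j,\hat q_j\rangle\bigr)=d^2 .
\]
Put $\eta_j^\perp=\eta_j-\langle\eta_j,q_j\rangle q_j$. Then
\[
\langle\eta,c(\mu)\rangle=\langle\Theta,(w-1)\Xi\rangle,\qquad
\Theta=\sum_jq_1\otimes\dots\otimes\eta_j^\perp\otimes\dots\otimes q_k ,
\]
where $\eta_j^\perp$ occupies position $j$. The summands are orthogonal, so $\|\Theta\|\le1$. In particular $\|c\|\le s$ on product distributions.

Move each $q_j$ to $\hat q_j$ along the shorter great circle arc, at constant speed and in unit time. The total speed is $\nu=\|\dot q\|\le\frac\pi2d$, and $\|\dot\Xi\|=\nu$. The derivative of $\eta_j^\perp$ is $-\langle\eta_j,\dot q_j\rangle q_j-\langle\eta_j,q_j\rangle\dot q_j$. So $\dot\Theta$ is the sum of three tensors:
\begin{itemize}
\item the multiple $-\sum_j\langle\eta_j,\dot q_j\rangle\,\Xi$ of $\Xi$, of norm at most $\nu$;
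\item the sum over $j$ of $\Xi$ with $q_j$ replaced by $-\langle\eta_j,q_j\rangle\dot q_j$, of norm at most $\nu$;
\item the sum over $j\ne l$ of $\Xi$ with $q_j,q_l$ replaced by $\eta_j^\perp,\dot q_l$, of norm at most $\sqrt2\,\nu$.
\end{itemize}
Here we used that $\eta_j^\perp$ and $\dot q_j$ are orthogonal to $q_j$, so that terms with different sets of replaced positions are orthogonal. For the same reason $\|\dot\Theta\|\le2\nu$. The derivative of $\langle\eta,c\rangle$ is thus at most $3s\nu$ in absolute value, and
\begin{equation}\label{eq:c2}
\|c(\mu)-c(\hat P)\|\le5sd .
\end{equation}

\paragraph{Step 4: iteration}
Put $m=c(P)/\E_Pw$ and $\hat m=c(\hat P)/\E_{\hat P}w$. We have $|\E_Pw-\E_{\hat P}w|\le2s(\Lambda+d)$. With~\eqref{eq:c1}, \eqref{eq:c2} and $s\le\frac1{25}$, this gives
\[
\|m-\hat m\|\le\frac{3s\Lambda+5sd}{1-s}+\frac{2s^2(\Lambda+d)}{(1-s)^2}\le3.3s\Lambda+5.3sd .
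\]
One generation changes each coordinate of $q$ to $\Psi(q,m)=\sqrt{q^2+qm}$. One step of PW changes each coordinate of $\hat q$ to $\Psi(\hat q,\hat m)$. Both arguments lie in the convex cone where $u=m/q$ satisfies $|u|\le\kappa-1\le25s/12$. On this cone,
\[
0<\partial_q\Psi=\Bigl(1+\frac{u^2}{4(1+u)}\Bigr)^{1/2}\le1+s^2,\qquad
0<\partial_m\Psi=\frac1{2\sqrt{1+u}}\le0.53 .
\]
Therefore $d_{t+1}\le(1+3s)d_t+2s\cdot4s/\rho$. Since $d_0=0$, we get $d_t\le\frac{8s}{3\rho}(e^{3st}-1)$, and so
\[
\|P^t-\hat P^t\|_{\TV}\le\Lambda(P^t)+d_t\le\frac{4s}\rho e^{3st}.
\]
Under RS, $N^t=S_{t-1}P^{t-1}$ has the same marginals as $P^t$. By~\eqref{eq:Lambda}, $\Lambda(N^t)\le\kappa^2(4s/\rho+s)\le6s/\rho$, which gives the constant $6$. \qed

\section{Examples}\label{apx:ex}

\subsection{Proof of Proposition~\ref{pr:lower}}

The focal gene $A$ has alleles $1$ and $2$, and allele $2$ has frequency $\frac1{12}$. Fitness depends on $A$ and on a sign $\xi\in\{\pm1\}$ determined by the background. Let $m=\E\xi$ and $n=\E[\xi\mid A=2]$, and suppose $|m|,|n|\le\frac12$. Then
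\[
\Pr(A=2\mid\xi)=\frac{1+n\xi}{12(1+m\xi)}\le\frac14 .
\]
Put $\sigma=s/4$. Given numbers $U,V\in[-\sigma,\sigma]$, define the landscape by
\[
w(2,\xi)=1+\frac{V\xi}{1+n\xi},\qquad\E[w\mid\xi]=1+\frac{U\xi}{1+m\xi},
\]
where the second equation determines $w(1,\xi)$. Then $|w(2,\xi)-1|\le2\sigma$ and $|w(1,\xi)-1|\le\frac43(2\sigma+\frac\sigma2)<s$. Direct calculation gives $\ol w=\ul g_2=1$, so allele $2$ keeps its frequency. Selection changes $(m,n)$ to $(m+U,n+V)$, and
\begin{equation}\label{eq:gain}
\ol g_2=1+\frac{V(m-n)}{1-n^2}.
\end{equation}
Below we use $\ln(1+y)\ge y/2$ for $0\le y\le1$.

(a) Let $\xi$ be the allele of a gene that is separated from $A$ with probability $r=r_j$. Give all remaining genes a single allele. With $d=m-n$, one generation gives
\[
m'=m+U,\qquad d'=(1-r)(d+U-V).
\]
Let $N=\lfloor\min\{1/(2r),1/s\}\rfloor\ge1$, and start from $m=n=0$.

For $N$ generations take $U=\sigma$ and $V=0$. Since $(1-r)^N\ge\frac12$, this ends with $\sigma N/2\le d\le\sigma N$. For the next $N$ generations take $U=0$ and $V=\min\{\sigma,d\}$. This brings $d$ back to $0$, and $d$ falls by at most $\sigma+r\sigma N\le3\sigma/2$ per generation. So in at least $N/6$ of these generations we have $d\ge\sigma N/4$ and $V\ge\sigma/4$.

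Then repeat these $2N$ generations with the signs of $U$ and $V$ reversed, which restores the initial state. As $\sigma N\le\frac14$, we have $|m|,|n|\le\frac12$ throughout. Always $Vd\ge0$, and each half of the period has $\sum Vd\ge\sigma^2N^2/96$. By~\eqref{eq:gain} the regret rate is at least $\sigma^2N/384=\Omega(\min\{s,s^2/r\})$.

(b) Let the other two genes be $B,C\in\{\pm1\}$, and let $\xi=BC$. Take the population to be invariant under $(B,C)\mapsto(-B,-C)$. The dynamics preserves this symmetry.

No genes are separated with probability $\alpha=1-\frac32r\ge\frac14$. With probability $r/2$, gene $A$ is separated from the intact pair $B,C$. With probability $r$, genes $B$ and $C$ are separated, and then $\xi$ is uniform and independent of $A$. Hence
\[
m'=(1-r)(m+U),\qquad n'=\alpha(n+V)+\tfrac r2(m+U).
\]
For constant $U,V$ the following state is stationary, so its landscape is fixed:
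\[
m=\frac{(1-r)U}r,\qquad n=\frac{2\alpha V+U}{3r},\qquad m-n=\frac{2\alpha(U-V)}{3r}.
\]
Take $U=\min\{s,r\}/4$. If $|V|\le U/2$, then $|m|,|n|\le\frac14$. The choice $V=U/2$ gives $\ol g_2-1\ge U^2/(24r)$ by~\eqref{eq:gain}.

Under the product of the marginals $\xi$ is uniform, so $\hat g_2=1-Vn/(1-n^2)$. The choice $V=-U/4$ gives $n\ge U/(6r)$ and $\hat g_2-1\ge U^2/(24r)$. In both cases the rate is $\Omega(U^2/r)=\Omega(\min\{r,s^2/r\})$. \qed

\subsection{Proof of Proposition~\ref{pr:horizon}}

(a) Let $A,B\in\{0,1\}$ and $w=1+s(A-\frac14)(B-\frac14)$. Start from the product distribution with $\E A=\E B=\frac14$. Every action has payoff $1$, so PW does not move.

In the population, $\E A=\E B=x$ at all times by symmetry. Put $y=x-\frac14$ and $D=p_{11}p_{00}-p_{10}^2=\Cov(A,B)$. Since $w_{11}w_{00}-w_{10}^2=s$, one generation gives
\[
y'=y+\frac s{\ol w}\Bigl(y\,x(1-x)+\bigl(\tfrac34-x\bigr)D\Bigr),\qquad
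D'=\frac{1-r}{\ol w^2}\bigl(w_{10}^2D+s\,p_{11}p_{00}\bigr).
\]
Suppose $\frac14\le x\le\frac12$ and $D\ge0$. Then $x(1-x)\ge\frac3{16}$ and $p_{11}p_{00}\ge x^2(1-x)^2$. With $s\le r/25\le\frac1{50}$, we obtain
\[
y'\ge\Bigl(1+\frac s6\Bigr)y+\frac{sD}5,\qquad D'\ge(1-2r)D+\frac s{64}.
\]
These inequalities therefore apply until $x$ exceeds $\frac12$. Until then, $D_t\ge s/(150r)$ for $t\ge t_0=\lceil1/r\rceil$, and hence
\[
y_{t_0+u}\ge\frac s{125r}\Bigl(\bigl(1+\tfrac s6\bigr)^u-1\Bigr).
\]
So $x$ exceeds $\frac12$ within $O(s^{-1}\ln(r/s))$ generations.

(b) Let $A\in\{1,-1,0\}$, $B\in\{\pm1\}$ and $w=1+sAB$, and start from the uniform distribution. Write $x_+,x_-,x_\circ$ for the frequencies of the alleles of $A$. By symmetry, $B$ stays uniform and $x_+=x_-$. By~\eqref{eq:FK},
\[
x_+^T/x_\circ^T=\E\prod_{t<T}(1+sZ_t).
\]
Given the redrawing times, each run contributes a factor of at least $1$, and each run of length at least $2$ contributes at least $1+s^2$. The number of such runs tends to infinity almost surely. So the frequencies move from $(\frac13,\frac13,\frac13)$ to the limit $(\frac12,\frac12,0)$.

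A PW step multiplies $x_+x_-/x_\circ^2$ by $1-s^2(\E B)^2$, so this ratio never increases. It is below $4$ at every point within $\frac1{10}$ of $(\frac13,\frac13,\frac13)$. A trajectory that stayed within $\frac1{10}$ of the population would eventually have a ratio above $15$, a contradiction. \qed

\end{document}
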